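\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\phi}{\varphi}
\newcommand{\imp}{\rightarrow}
\newcommand{\liff}{\leftrightarrow}
\newcommand{\kn}{{\boxdot}}
\newcommand{\fk}{{\boxtimes}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Law}{\mathsf{Law}}
\newcommand{\Hor}{\mathsf{Hor}}
\newcommand{\Ver}{\mathsf{Ver}}
\newcommand{\intr}{\mathit{int}}
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\defin}[1]{\textbf{#1}}

\title{The Laws of Literal Knowability in Topological Spaces\\
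Are Not Recursively Axiomatizable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bjorndahl and \"Ozg\"un interpret knowability as topological interior, so that
its logic is $\mathsf{S4}$. They observe that Moore sentences separate this
operator from the literal notion of what an agent \emph{could come to know},
and leave the discrepancy for future work. We study the \emph{laws} of the
literal operator: the schemes in this one modality that are valid whatever
epistemic formulas replace their letters. Over topological subset spaces, we
prove that the set of laws is $\Pi^0_1$-complete, so it has no recursive
axiomatization. It has none over any single infinite Hausdorff space either.
Over all spaces, and over the real line, non-axiomatizability extends to
\emph{every} operator that agrees with ``could come to know'' on true formulas,
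including the factive one. Two positive results mark the limits of the
phenomenon: the laws of literal knowability are decidable over finite subset
spaces with no closure conditions, and the laws of factive knowability are
decidable over discrete spaces.
\end{abstract}

\section{Introduction}

Since Fitch's paradox \cite{fitch}, much of the work on knowability has asked
which truths can be known. An equally basic question is how knowability behaves
as a logical operator. For knowledge and belief we are used to answering such a
question with a short list of axiom schemes. Is there a corresponding list for
``the agent could come to know that''?

Bjorndahl and \"Ozg\"un \cite{BO} give knowability a central role in their
revision of Stalnaker's account of belief \cite{stalnaker}. They represent the
evidence an agent might acquire by a topology and, following \cite{bjorndahl},
interpret knowability as an interior operator $\Box$. The list of schemes is
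then $\mathsf{S4}$. They also point out a gap between this operator and its
intended reading. The Moore sentence $p\land\neg Kp$ can never be known, yet
$\Box(p\land\neg Kp)$ is satisfiable, because $\Box$ ignores the effect of new
evidence on the truth of its own argument. They leave the investigation of this
gap to future work.

We take up that investigation. The same models support a literal operator:
$\kn\phi$ holds when there is true evidence on acquiring which the agent would
know $\phi$. Call a scheme in the language with $\kn$ as its only modality a
\emph{law} if it is valid whatever formulas, epistemic ones included, are
substituted for its letters. This is the sense in which the axioms of \cite{BO}
are valid. Our results are as follows.

\begin{enumerate}
\item Over all topological spaces, the set of laws of $\kn$ is
$\Pi^0_1$-complete. It is $\Pi^0_1$-hard over each infinite Hausdorff space.
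Schemes of modal depth four suffice (Theorem~\ref{thm:main}). In particular,
the laws cannot be recursively axiomatized.
\item Changing what is said about the knowability of falsehoods does not help.
Every operator that agrees with $\kn$ on true formulas has a $\Pi^0_1$-hard set
of laws, over all spaces and over each nonempty metrizable space without
isolated points (Theorem~\ref{thm:any}). This covers \emph{factive}
knowability, $\phi\land\kn\phi$.
\item The topology matters. The laws of $\kn$ are decidable over finite subset
spaces with no closure conditions, and the laws of factive knowability are
decidable over discrete spaces (Theorem~\ref{thm:dec}).
\end{enumerate}

Two lines of earlier research are relevant. The first concerns the dynamics of
knowledge. The operator $\kn$ is the effort modality of subset space logic
\cite{DMP} followed by $K$. Ordinary validity for knowledge and effort over
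topological spaces is decidable \cite{georgatos,DMP}; see also \cite{BOV}. That
provides a test for a single instance of a scheme, but not for all instances at
once. On discrete spaces, $\kn$ is the single-agent case of ``known after some
announcement'' \cite{vB04,APAL}, so our first result applies to that operator
too. The individual formulas that exhibit Moorean behavior are studied in
\cite{HI,yamada}.

The second line concerns substitution. Van Benthem \cite{vB06} asked about the
schematic validities of public announcement logic. Holliday, Hoshi, and Icard
proved them decidable for finitely many fully introspective agents
\cite{HHI13} and axiomatized them for infinitely many agents \cite{HHI12}. The
closest negative result is the recent theorem of Almeida and Knudstorp
\cite{AK} and Pawlowski \cite{pawlowski} that Medvedev's logic, the schematic
fragment of inquisitive logic, is undecidable. Like them, we reduce from
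periodic tiling. Medvedev's logic concerns inclusion between nonempty sets, and
with \emph{both} $K$ and $\kn$ one can quantify over all nonempty open subsets
of the agent's evidence. For that richer language, undecidability is to be
expected from their theorem together with \cite{grilletti}. Our schemes do not
contain $K$, and the main difficulty is to force a grid without it. The
difference is substantial: on the power sets from which Medvedev's logic
arises, the laws of factive knowability turn out to be decidable.

In Section~\ref{sec:set} we present the models and reduce questions about laws
to questions about finite structures. Section~\ref{sec:main} proves the main
theorem. Section~\ref{sec:other} extends it to other notions of knowability and
treats the decidable cases. Section~\ref{sec:con} concludes.

\section{Knowledge, Knowability, and Substitution}\label{sec:set}

We write $\cL_{\star_1,\dots,\star_k}$ for the language built from a countably
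infinite set of letters using $\neg$, $\land$, and the unary modalities
$\star_1,\dots,\star_k$. The other Boolean connectives are abbreviations, as
are $\hat K=\neg K\neg$ and $\Diamond=\neg\Box\neg$. The full language is
$\cL=\cL_{K,\Box,\kn}$. It includes the belief operator of the strongest system
of \cite{BO}, namely $B\phi=K\Diamond\Box\phi$.

\subsection{Topological subset models}

A \defin{subset space} $(X,\cS)$ consists of a nonempty set and a family of its
subsets, thought of as pieces of evidence. It is \defin{topological} if $\cS$
is a topology, and \defin{discrete} if $\cS$ is the power set. A \defin{subset
model} adds a valuation $v$ assigning a subset of $X$ to each letter. Formulas
are evaluated at \defin{scenarios} $(x,U)$, where $x\in U\in\cS$. Write
$\val{\phi}^U$ for the set of $x\in U$ with $(x,U)\models\phi$, and
$U\Vdash\phi$ if $\val{\phi}^U=U$. The latter holds vacuously for
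$U=\emptyset$. The Boolean clauses are standard, and
\[
\begin{array}{lcl}
(x,U)\models p &\text{iff}& x\in v(p)\\
(x,U)\models K\phi &\text{iff}& U\Vdash\phi\\
(x,U)\models \Box\phi &\text{iff}& x\in\intr(\val{\phi}^U)\\
(x,U)\models \kn\phi &\text{iff}&
 (\exists W\in\cS)(x\in W\subseteq U\text{ and }W\Vdash\phi).
\end{array}
\]
The clause for $\Box$ applies only to topological models. We call a set $W$ as
in the last clause a \defin{witness}.

The last two clauses differ in one respect: $\Box$ evaluates $\phi$ under the
old evidence $U$, and $\kn$ under the new evidence $W$. They agree when the
truth of $\phi$ is independent of the evidence, but not in general. If $p$ is
knowable and unknown, then $\kn Kp$ and $\kn\neg Kp$ both hold, while $Kp$ and
$\kn(Kp\land\neg Kp)$ fail. So $\kn$ is neither factive nor normal.

The difference affects the account of belief in \cite{BO}. That account
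replaces Stalnaker's $B\phi\imp BK\phi$ by the principle of \emph{responsible
belief}, $B\phi\imp B\Box\phi$, in order to keep belief distinct from
knowledge. On the literal reading, Fitch's argument removes the distinction
again.

\begin{proposition}\label{pro:fitch}
If every instance of $B\phi\imp B\kn\phi$ is valid in a topological subset
model, then so is every instance of $B\phi\imp K\phi$.
\end{proposition}

\begin{proof}
Suppose $(x,U)\models B\phi\land\neg K\phi$, and let
$\mu=\phi\land\neg K\phi$. Then $\val{\mu}^U=\val{\phi}^U$, so $B\mu$ holds at
$(x,U)$. No nonempty open $W$ has $W\Vdash\mu$. Thus
$\val{\kn\mu}^U=\emptyset$, and $B\kn\mu$ fails at $(x,U)$.
\end{proof}

\subsection{Laws and scenario models}

An \defin{instance} of a formula $\sigma$ is the result $\sigma^s$ of a uniform
substitution $s$ of formulas of $\cL$ for letters. For a modality $\star$ and a
class $\cC$ of topological spaces, the \defin{laws of $\star$ over $\cC$} are
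\[
\Law_\star(\cC)=\{\sigma\in\cL_\star : \text{every instance of $\sigma$ is
valid in every model on a space in $\cC$}\}.
\]
We omit $\cC$ when it is the class of all topological spaces. For a class of
general subset spaces we use the same definition, with substitutions from
$\cL_{K,\kn}$.

The set $\Law_\Box$ is $\mathsf{S4}$ \cite{MT,bjorndahl}. The set $\Law_\kn$
contains, for example,
\[
\kn\top,\qquad \neg\kn\bot,\qquad \kn(p\land q)\imp\kn p,\qquad
\kn p\imp\kn(p\land\kn p),\qquad \kn\kn p\imp\kn p.
\]
We shall see that no effective list of this kind is complete.

A letter in a scheme stands for a formula whose truth may vary with the
evidence. As in the uniform semantics of \cite{HHI12}, it is convenient to let
the letter itself vary. A \defin{scenario model} is a subset space together
with an assignment of an arbitrary set of \emph{scenarios} to each letter. It
interprets $\cL_\kn$ by the clauses above, with the obvious change for letters.
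Two facts are immediate, for $V,W$ in $\cS$:
\begin{itemize}
\item[(F1)] If $(y,W)\models\kn\phi$ and $W\subseteq V$, then
$(y,V)\models\kn\phi$.
\item[(F2)] If $W\Vdash\phi$ and $W\subseteq V$, then $(y,V)\models\kn\phi$ for
all $y\in W$.
\end{itemize}

The next lemma is a variant of Georgatos's finite model argument
\cite{georgatos}.

\begin{lemma}\label{lem:fin}
If an instance of $\sigma\in\cL_\kn$ is satisfiable in a topological subset
model, then $\sigma$ is satisfiable in a finite topological scenario model. If
the first model is discrete, the second can be chosen discrete.
\end{lemma}

\begin{proof}
Fix a model $(X,\cT,v)$. Given a finite partition $\Pi$ of $X$, let $\Pi(U)$ be
the set of cells that meet $U$, and for $Q\subseteq\Pi$ let
$O_Q=\intr(\bigcup Q)$. Say that $\Pi$ \emph{determines} $\phi$ if the truth of
$\phi$ at $(x,U)$ depends only on the cell of $x$ and on $\Pi(U)$. This property
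passes to finite refinements. If $\Pi$ determines $\phi$ and $W\subseteq U$ are
open, then
\begin{equation}\label{eq:sat}
W\Vdash\phi\text{ and }Q=\Pi(W)\quad\Longrightarrow\quad
W\subseteq U\cap O_Q,\quad \Pi(U\cap O_Q)=Q,\quad U\cap O_Q\Vdash\phi.
\end{equation}

We show by induction that every $\phi\in\cL$ is determined by a finite
partition. For a letter $p$, split $X$ by $v(p)$. For conjunction take a common
refinement, and for $\neg$ and $K$ keep the partition. Now let $\Pi$ determine
$\phi$, and obtain $\Pi'$ by splitting its cells by all the sets $O_Q$. We have
$\val{\phi}^U=U\cap\bigcup Q$ for some $Q$ that depends only on $\Pi(U)$. The
interior of this set is $U\cap O_Q$, so $\Pi'$ determines $\Box\phi$. Call $Q$
\emph{good} if $Q=\Pi(W)$ for some open $W\Vdash\phi$. By \eqref{eq:sat},
$\kn\phi$ holds at $(x,U)$ iff there is a good $Q$ with $x\in O_Q$ and
$\Pi(U\cap O_Q)=Q$. So $\Pi'$ also determines $\kn\phi$.

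Suppose $(x_0,U_0)\models\sigma^s$. Choose $\Pi$ so that it determines $\psi^s$
for every subformula $\psi$ of $\sigma$, and so that $U_0$ is a union of cells.
Let $\cT'\subseteq\cT$ be the finite topology generated by the sets $O_Q$. It
contains $U_0$. On the scenarios of $(X,\cT')$, give each letter $p$ of
$\sigma$ the truth value that $p^s$ has in the original model. By induction,
each subformula $\psi$ then has the truth value of $\psi^s$. For the modal step,
\eqref{eq:sat} replaces a witness $W\in\cT$ inside $U\in\cT'$ by the witness
$U\cap O_{\Pi(W)}\in\cT'$.

Finally, identify points that lie in the same cell of $\Pi$ and in the same
members of $\cT'$. Such points agree on the letters of $\sigma$ under every
$U\in\cT'$, so the quotient is a finite scenario model satisfying $\sigma$. If
$\cT$ is discrete, then $\cT'$ consists of all unions of cells and the quotient
is discrete.
\end{proof}

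In a discrete model no refinement is needed at the modal steps, so $\phi$ is
determined by the partition its letters generate. By \eqref{eq:sat}, a witness
can then always be obtained by announcing a true Boolean formula. This
justifies the identification of $\kn$, on discrete spaces, with ``known after
some announcement''.

\begin{lemma}\label{lem:lift}
Let $\sigma\in\cL_\kn$ be satisfiable in a scenario model on a finite
topological space $Y$. Suppose some open subspace $X'$ of a space $X$ admits a
continuous open surjection $f\colon X'\to Y$. Then an instance of $\sigma$ is
satisfiable in a subset model on $X$. The substituted formulas can be taken in
$\cL_K$, with modal depth at most one.
\end{lemma}

\begin{proof}
Take letters $n_y$ for $y\in Y$, and set $v(n_y)=f^{-1}(y)$. Let $p^s$ be the
disjunction, over the scenarios $(y,V)$ of $Y$ at which $p$ holds, of
\[
n_y\land\bigwedge_{z\in V}\hat Kn_z\land\bigwedge_{z\in Y\setminus V}\neg\hat Kn_z.
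\]
We claim that, for $x\in U\subseteq X'$ with $U$ open, $(x,U)\models\psi^s$ iff
$(f(x),f(U))\models\psi$. This is clear for letters and Boolean connectives.
For $\kn$, a witness $W\subseteq U$ gives the witness $f(W)$. Conversely, a
witness $W'\subseteq f(U)$ gives the witness $U\cap f^{-1}(W')$, whose image is
$W'$. Every scenario of $Y$ has the form $(f(x),f(U))$, so the lemma follows.
\end{proof}

\begin{proposition}\label{pro:char}
A formula of $\cL_\kn$ is a law over all topological spaces iff it is valid in
all finite topological scenario models. It is a law over discrete spaces iff it
is valid in all finite discrete scenario models. Both sets of laws are
$\Pi^0_1$.
\end{proposition}

\begin{proof}
Apply Lemmas~\ref{lem:fin} and~\ref{lem:lift} to the negation of the formula,
with $f$ the identity. Finite countermodels can be effectively enumerated.
\end{proof}

The same argument shows that these two sets of laws are unchanged if we
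substitute only formulas of $\cL_K$ of depth at most one.

\section{Knowability Taken Literally}\label{sec:main}

Call a class of topological spaces \defin{wide} if, for every $n$, one of its
members has $n$ pairwise disjoint nonempty open sets. The class of all spaces
is wide. So are the class of discrete spaces and the class consisting of any
one infinite Hausdorff space.

\begin{theorem}\label{thm:main}
If $\cC$ is wide, then $\Law_\kn(\cC)$ is $\Pi^0_1$-hard, already for formulas
of modal depth four. Hence it is not recursively enumerable. Over all
topological spaces, and over discrete spaces, it is $\Pi^0_1$-complete.
\end{theorem}

A \defin{tile system} $\DD=(D,\Hor,\Ver)$ is a finite nonempty set with two
binary relations. A \defin{periodic tiling} is a map
$t\colon\ZZ_n\times\ZZ_n\to D$, for some $n\geq1$, such that for all $k,l$,
\[
(t(k,l),t(k+1,l))\in\Hor\quad\text{and}\quad(t(k,l),t(k,l+1))\in\Ver.
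\]

\begin{theorem}[Gurevich and Koryakov \cite{GK}]\label{thm:GK}
The set of tile systems that have a periodic tiling is $\Sigma^0_1$-complete.
\end{theorem}

We use two sorts of columns, numbered $1,2$, and two sorts of rows, numbered
$3,4$. (A division by parity also appears in \cite{AK}.) Let $I=\{1,2,3,4\}$,
and let $i\mapsto i'$ exchange $1$ with $2$ and $3$ with $4$. A \defin{block}
is a map $c\colon\{1,2\}\times\{3,4\}\to D$. For $i\in\{1,2\}$, $j\in\{3,4\}$,
and $d\in D$, define the sets of blocks
\begin{align*}
\Gamma_{ijd}&=\{c : c(i,j)=d\},\\
\Gamma_i&=\{c : (c(i,k),c(i',k))\in\Hor\text{ for }k=3,4\},\\
\Gamma_j&=\{c : (c(k,j),c(k,j'))\in\Ver\text{ for }k=1,2\}.
\end{align*}
A \defin{block coloring} consists of finite nonempty sets $E_i$ $(i\in I)$ and
a map $\gamma$ from $E=\prod_{i\in I}E_i$ to blocks, such that:
\begin{itemize}
\item[(B1)] for $i\in\{1,2\}$ and $j\in\{3,4\}$, the tile $\gamma(e)(i,j)$
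depends only on $e_i$ and $e_j$;
\item[(B2)] for each $i\in I$ and $a\in E_i$ there is $a^+\in E_{i'}$ such that
$\gamma(e)\in\Gamma_i$ whenever $e_i=a$ and $e_{i'}=a^+$.
\end{itemize}

\begin{lemma}\label{lem:block}
$\DD$ has a periodic tiling iff it has a block coloring.
\end{lemma}

\begin{proof}
Given a periodic tiling $t$, put $E_i=\ZZ_n$, $\gamma(e)(i,j)=t(e_i,e_j)$, and
$a^+=a+1$. Conversely, take a block coloring with the $E_i$ pairwise disjoint.
By (B1) there is a map $u\colon(E_1\cup E_2)\times(E_3\cup E_4)\to D$ with
$\gamma(e)(i,j)=u(e_i,e_j)$. By (B2), $(u(a,b),u(a^+,b))\in\Hor$ and
$(u(a,b),u(a,b^+))\in\Ver$ for all $a,b$. The map $a\mapsto a^+$ has a cycle
$(a_k)$ in the finite set $E_1\cup E_2$, and a cycle $(b_l)$ in $E_3\cup E_4$.
Index both cycles by $\ZZ_n$, where $n$ is a common multiple of their lengths,
and put $t(k,l)=u(a_k,b_l)$.
\end{proof}

We now describe block colorings in $\cL_\kn$. Take letters $s_0,\dots,s_4$,
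letters $l_i,g_i$ for $i\in I$, and a letter $q_c$ for each block $c$. Put
\[
S_i=\kn s_i,\qquad L_i=\kn l_i,\qquad G_i=\kn g_i.
\]
For $J\subseteq I$, a set $\Gamma$ of blocks, and a finite set $\Phi$ of
formulas, let
\begin{align*}
\beta_J&=\Big(S_0\land\bigwedge_{i\in I}L_i\Big)\lor
 \bigvee_{i\in I\setminus J}S_i\lor\bigvee_{i\in J}(S_i\land G_i),\\
\nu(\Gamma)&=S_0\lor\bigwedge_{c\notin\Gamma}\neg\kn q_c,\\
\delta(J,\Phi)&=\neg\kn\Big(\beta_J\land
 \Big(S_0\imp\bigwedge_{\phi\in\Phi}\neg\kn\phi\Big)\Big).
\end{align*}

The intended model consists of the sets $E_i$ and one further point $r$, the
\emph{hub}. The formula $S_0$ picks out the hub, and $S_i$ picks out $E_i$. At
the hub, $L_i$ says that the evidence meets $E_i$. At a point of $E_i$, $G_i$
says that the evidence includes all of $E_i$. Thus, for $V\ni r$, the statement
$V\Vdash\beta_J$ says that $\prod_i(V\cap E_i)$ is a nonempty box that is full
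in the coordinates in $J$. The statement $V\Vdash\nu(\Gamma)$ says that all
colors in this box lie in $\Gamma$. The \emph{demand} $\delta(J,\Phi)$ says
that each such box has a sub-box described by a member of $\Phi$.

Let $\kappa$ be the conjunction of all the constraints (C0)--(C3) in
Table~\ref{tbl:scheme}, let $\theta$ be the conjunction of (A1)--(A4), and set
\[
\sigma_\DD=\bigwedge_{i\in I}\neg S_i\ \land\ \kn\theta.
\]
The formulas $\beta_J$ and $\nu(\Gamma)$ have modal depth one and the demands
have depth three, so $\sigma_\DD$ has depth four. It is computable from $\DD$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
(C0) & $\neg\kn(\beta_\emptyset\land S_0)$ & \\[2pt]
(C1) & $\delta\big(\emptyset,\ \{\beta_\emptyset\land q_c : c\text{ a block}\}\big)$ & \\[2pt]
(C2) & $\delta\big(I\setminus\{i,j\},\
 \{\beta_{I\setminus\{i,j\}}\land\nu(\Gamma_{ijd}) : d\in D\}\big)$
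 & $i\in\{1,2\}$, $j\in\{3,4\}$\\[2pt]
(C3) & $\delta\big(I\setminus\{i\},\
 \{\beta_{I\setminus\{i,i'\}}\land\nu(\Gamma_i)\}\big)$ & $i\in I$\\
\midrule
(A1) & $\bigvee_{0\leq i\leq4}S_i\ \land\ \bigwedge_{0\leq i<j\leq4}\neg(S_i\land S_j)$ & \\[2pt]
(A2) & $(L_i\imp S_0\lor S_i)\land(G_i\imp S_i)$ & $i\in I$\\[2pt]
(A3) & $\beta_I$ & \\[2pt]
(A4) & $S_0\imp\kappa$ & \\
\bottomrule
\end{tabular}
\caption{The components of $\sigma_\DD$}\label{tbl:scheme}
\end{table}

Nothing in $\sigma_\DD$ says that there is a single hub. In an arbitrary model,
many points may satisfy $S_0$. They may disagree about what is knowable, and
different demands may be met at different ones. We handle this by choosing a
\emph{minimal set} of such points that is linked to all four sorts. Every
demand asks for evidence with the same links, so that evidence must retain the
whole minimal set. The set then does the work of one hub.

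\subsection{Technical results}

\begin{lemma}\label{lem:build}
If $\DD$ has a block coloring, then $\sigma_\DD$ is satisfiable in a finite
discrete scenario model.
\end{lemma}

\begin{proof}
Take the $E_i$ pairwise disjoint, let $r$ be a new point, and give
$Y=\{r\}\cup\bigcup_iE_i$ the discrete topology. For $e\in E$ write
$[e]=\{r,e_1,e_2,e_3,e_4\}$. For $i\in I$, assign truth values at $(y,V)$ as
follows:
\[
\begin{array}{lcl}
s_0 &\text{iff}& y=r\\
s_i &\text{iff}& y\in E_i\\
l_i &\text{iff}& y\in\{r\}\cup E_i,\ r\in V,\text{ and }V\cap E_i\neq\emptyset\\
g_i &\text{iff}& y\in E_i\subseteq V\\
q_c &\text{iff}& y\in[e]\subseteq V\text{ for some $e$ with }\gamma(e)=c.
\end{array}
\]
Each of these letters $p$ is equivalent to $\kn p$ in this model. Indeed, each
condition is preserved when $V$ grows, which gives $\kn p\imp p$. For the
converse, the respective witnesses are $\{y\}$, $\{y\}$,
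$V\cap(\{r\}\cup E_i)$, $E_i$, and $[e]$. It follows that, for $V\ni r$,
\[
\begin{array}{lcl}
V\Vdash\beta_J &\text{iff}& V\text{ meets every $E_i$ and includes $E_i$ for }i\in J,\\
V\Vdash\nu(\Gamma) &\text{iff}& \gamma(e)\in\Gamma\text{ whenever }[e]\subseteq V.
\end{array}
\]
Clearly (A1)--(A3) hold at every $(y,Y)$. For (A4) we check $\kappa$ at
$(r,Y)$. Constraint (C0) holds because any $V\ni r$ with
$V\Vdash\beta_\emptyset$ has a point other than $r$. For a demand
$\delta(J,\Phi)$, it suffices to show that each $V\ni r$ with $V\Vdash\beta_J$
has a subset $W\ni r$ with $W\Vdash\phi$ for some $\phi\in\Phi$. For (C1), take
any $[e]\subseteq V$. For (C2), shrink $V\cap E_i$ and $V\cap E_j$ to
singletons and use (B1). For (C3), shrink $V\cap E_i$ to a singleton $\{a\}$,
shrink $V\cap E_{i'}=E_{i'}$ to $\{a^+\}$, and use (B2). Hence $Y\Vdash\theta$
and $(r,Y)\models\sigma_\DD$.
\end{proof}

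\begin{lemma}\label{lem:extract}
If $\sigma_\DD$ is satisfiable in a finite topological scenario model, then
$\DD$ has a block coloring.
\end{lemma}

\begin{proof}
Let $\sigma_\DD$ hold at $(x,U')$, and take an open $U$ with
$x\in U\subseteq U'$ and $U\Vdash\theta$. All open sets below are subsets of
$U$.

\emph{Step 1: sorts.} For $0\leq i\leq4$ let $P_i=\val{S_i}^U$. By (F2), $P_i$
is the union of the open sets $W\Vdash s_i$, so it is open. By (A1) the $P_i$
partition $U$. By (F1) and the first conjunct of $\sigma_\DD$, $x\in P_0$. By
(F2) and (A2), for open $W$,
\[
W\Vdash s_i\ \Rightarrow\ W\subseteq P_i,\qquad
W\Vdash g_i\ \Rightarrow\ W\subseteq P_i,\qquad
W\Vdash l_i\ \Rightarrow\ W\subseteq P_0\cup P_i.
\]
For open $V$ write $V_i=V\cap P_i$. These restrictions on witnesses, together
with (F1), show that $V\Vdash\beta_J$ iff
\begin{itemize}
\item[(a)] $V_i\Vdash S_i$ for $0\leq i\leq4$;
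\item[(b)] $(y,V_0\cup V_i)\models L_i$ for all $y\in V_0$ and $i\in I$; and
\item[(c)] $V_i\Vdash G_i$ for $i\in J$.
\end{itemize}
Call $V$ a \emph{$J$-box} if $V\Vdash\beta_J$ and $V_0\neq\emptyset$, and a
\emph{box} if it is an $\emptyset$-box. Every $J$-box is a box. By (A3), $U$ is
an $I$-box.

Let $\delta(J,\Phi)$ be one of the demands and let $V$ be a $J$-box. Pick
$y\in V_0$. By (A4) the demand holds at $(y,U)$, so $V$ is not a witness for
the formula it negates. Since $V\Vdash\beta_J$, some $z\in V$ has
$(z,V)\models S_0\land\kn\phi$ for some $\phi\in\Phi$. Then $z\in P_0$.
Therefore
\begin{equation}\label{eq:dem}
\text{every $J$-box includes an open $W$ with $W_0\neq\emptyset$ and
$W\Vdash\phi$ for some $\phi\in\Phi$.}
\end{equation}

\emph{Step 2: the hub.} Choose $R$ minimal under inclusion among the sets
$V_0$, where $V$ ranges over boxes. For $i\in I$ put
\begin{align*}
\cF_i&=\{A\subseteq P_i\text{ open} : A\Vdash S_i\text{ and }
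 (y,R\cup A)\models L_i\text{ for all }y\in R\},\\
\cG_i&=\{A\in\cF_i : A\Vdash G_i\}.
\end{align*}
We claim that $P_i\in\cG_i$. Since $U$ is an $I$-box,
$P_i\Vdash S_i\land G_i$. The condition on $L_i$ follows by applying (b) to a
box $V$ with $V_0=R$, and then enlarging $V_i$ to $P_i$ using (F1).

For $A=(A_i)_{i\in I}\in\prod_i\cF_i$, write $[A]=R\cup\bigcup_iA_i$. By
(a)--(c), $[A]$ is a box, and it is a $J$-box iff $A_i\in\cG_i$ for all
$i\in J$. If $W\subseteq[A]$ is a box, then $W_0=R$ by the minimality of $R$.
Hence
\begin{equation}\label{eq:sub}
\text{every box included in $[A]$ is $[A^*]$ for some
$A^*\in\textstyle\prod_i\cF_i$ with $A^*_i\subseteq A_i$ for all $i$.}
\end{equation}

\emph{Step 3: the coloring.} Fix a minimal member $M_i$ of $\cG_i$, and let
$E_i$ be the set of minimal members of $\cF_i$ that are included in $M_i$.
Every member of $\cF_i$ included in $M_i$ includes a member of $E_i$. In
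particular, the finite set $E_i$ is nonempty.

Let $e\in\prod_iE_i$. By \eqref{eq:dem} for (C1), $[e]$ includes a box $W$ with
$W\Vdash q_c$ for some block $c$. By \eqref{eq:sub} and the minimality of each
$e_i$, we have $W=[e]$. Let $\gamma(e)$ be any block with
$[e]\Vdash q_{\gamma(e)}$. For open $W$ we then have
\begin{equation}\label{eq:col}
[e]\subseteq W\text{ and }W\Vdash\nu(\Gamma)\quad\Longrightarrow\quad
\gamma(e)\in\Gamma.
\end{equation}
To see this, note that $[e]\nVdash S_0$ by (C0), whereas $R\Vdash S_0$. So
$[e]$ has a point $z\notin P_0$. At $(z,W)$, the formula $S_0$ fails and
$\kn q_{\gamma(e)}$ holds. Since $\nu(\Gamma)$ holds there,
$\gamma(e)\in\Gamma$.

To verify (B1), fix $i\in\{1,2\}$, $j\in\{3,4\}$, $a\in E_i$, and $b\in E_j$.
Let $J=I\setminus\{i,j\}$. Define $A$ by $A_i=a$, $A_j=b$, and $A_k=M_k$ for
$k\in J$. Then $[A]$ is a $J$-box. By \eqref{eq:dem} for (C2), it includes a
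$J$-box $W$ with $W\Vdash\nu(\Gamma_{ijd})$ for some $d$. By \eqref{eq:sub} and
the minimality of $a$, $b$, and the $M_k$, we have $W=[A]$. Every $e$ with
$e_i=a$ and $e_j=b$ satisfies $[e]\subseteq[A]$, so $\gamma(e)(i,j)=d$ by
\eqref{eq:col}.

To verify (B2), fix $i\in I$ and $a\in E_i$. Define $A$ by $A_i=a$ and
$A_k=M_k$ for $k\neq i$. By \eqref{eq:dem} for (C3) and by \eqref{eq:sub},
$[A]$ includes an $(I\setminus\{i,i'\})$-box $[A^*]$ with
$[A^*]\Vdash\nu(\Gamma_i)$. By minimality, $A^*$ agrees with $A$ except
possibly at $i'$. Choose $a^+\in E_{i'}$ with $a^+\subseteq A^*_{i'}$. Every
$e$ with $e_i=a$ and $e_{i'}=a^+$ satisfies $[e]\subseteq[A^*]$, so
$\gamma(e)\in\Gamma_i$ by \eqref{eq:col}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that $\neg\sigma_\DD\in\Law_\kn(\cC)$ iff $\DD$ has no periodic tiling.
If an instance of $\sigma_\DD$ is satisfiable on any topological space, then
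Lemmas~\ref{lem:fin}, \ref{lem:extract}, and~\ref{lem:block} give a periodic
tiling. Conversely, a periodic tiling gives a scenario model for $\sigma_\DD$
on a finite discrete space $Y$, by Lemmas~\ref{lem:block} and~\ref{lem:build}.
Choose $X\in\cC$ with pairwise disjoint nonempty open sets $X_y$ $(y\in Y)$.
The map on $\bigcup_yX_y$ that sends $X_y$ to $y$ is a continuous open
surjection onto $Y$. By Lemma~\ref{lem:lift}, an instance of $\sigma_\DD$ is
satisfiable on $X$. Hardness now follows from Theorem~\ref{thm:GK}, and the
upper bounds from Proposition~\ref{pro:char}.
\end{proof}

\begin{corollary}
The laws of $\kn$ over a Hausdorff space $X$ are recursively enumerable iff $X$
is finite.
\end{corollary}

\begin{proof}
The infinite case follows from Theorem~\ref{thm:main}. If $X$ is finite, then
by Lemma~\ref{lem:lift} its laws are the formulas valid in all scenario models
on $X$. This can be checked by finite search.
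\end{proof}

\section{Other Notions of Knowability}\label{sec:other}

One might blame Theorem~\ref{thm:main} on the failure of factivity. The
operator $\kn$ counts a falsehood as knowable when inquiry would make it both
true and known, and $\Box$ does not. This suggests \defin{factive knowability},
\[
\fk\phi=\phi\land\kn\phi.
\]
We regard $\cL_\fk$ as a fragment of $\cL_\kn$. Other conventions about
falsehoods are possible. For example, $\fk\phi\lor\fk\neg\phi$ says that the
truth about $\phi$ is knowable.

We can treat all such conventions together. Add a modality $\star$ to $\cL$,
interpreted in topological subset models by any clause at all. Call $\star$ a
\defin{knowability operator} if
\[
\phi\imp(\star\phi\liff\kn\phi)
\]
is valid for every $\phi$ of the extended language. The only requirement is
that a \emph{truth} counts as knowable exactly when it could come to be known.
Instances are still formed by substituting formulas of $\cL$.

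A space is \defin{resolvable} if it has a dense subset with dense complement.
Call a class \defin{resolvably wide} if, for every $n$, one of its members has
$n$ pairwise disjoint nonempty open subspaces that are resolvable. Metrizable
spaces without isolated points are resolvable \cite{hewitt}. So any class
containing a nonempty such space is resolvably wide. Examples are the real
line, the rationals, and Cantor space.

\begin{theorem}\label{thm:any}
If $\star$ is a knowability operator and $\cC$ is resolvably wide, then
$\Law_\star(\cC)$ is $\Pi^0_1$-hard, already for formulas of modal depth four.
In particular, $\Law_\fk$ is $\Pi^0_1$-complete.
\end{theorem}

The proof approximates $\kn$ from below and from above using $\fk$. The upper
approximation splits $\phi$ into $\phi\lor h$ and $\phi\lor\neg h$, a device
familiar from Restall's work on conjunctive knowability \cite{restall}.

\begin{proof}
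The formula $\phi\land\star\phi$ is equivalent to $\fk\phi$, so it suffices to
treat $\star=\fk$. Let $h$ be a letter not in $\sigma_\DD$. Define translations
$\phi^+,\phi^-\in\cL_\fk$ of $\phi\in\cL_\kn$ by
\begin{gather*}
p^\pm=p,\qquad(\neg\phi)^\pm=\neg\phi^\mp,\qquad
(\phi\land\psi)^\pm=\phi^\pm\land\psi^\pm,\qquad(\kn\phi)^+=\fk\phi^+,\\
(\kn\phi)^-=\big(h\land\fk(\phi^-\lor h)\big)\lor
 \big(\neg h\land\fk(\phi^-\lor\neg h)\big).
\end{gather*}
They preserve modal depth. Note that $(\kn\phi)^-$ is equivalent to
$\kn(\phi^-\lor h)$ where $h$ is true, and to $\kn(\phi^-\lor\neg h)$ where $h$
is false. Since $\kn$ is monotone, induction shows that $\phi^+\imp\phi$ and
$\phi\imp\phi^-$ are valid in every scenario model. So if an instance of
$\sigma_\DD^+$ is satisfiable on a topological space, then $\DD$ has a periodic
tiling, by Lemmas~\ref{lem:fin}, \ref{lem:extract}, and~\ref{lem:block}.

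Conversely, suppose $\DD$ has a periodic tiling, and take the model on $Y$ from
Lemma~\ref{lem:build}. Double its points: let $Y_2=Y\times\{0,1\}$, with open
sets $V\times\{0,1\}$ for $V\subseteq Y$. At $((y,k),V\times\{0,1\})$, make $h$
true iff $k=1$, and give the other letters their values at $(y,V)$. Formulas
without $h$ keep their truth values. Call such a formula $\phi$ \emph{exact} if
$\phi^+$, $\phi$, and $\phi^-$ are equivalent in the doubled model. Letters
other than $h$ are exact, and Boolean combinations of exact formulas are exact.

Each open set contains both copies of any point it meets. So if $\phi$ does not
contain $h$, then $\phi\lor h$ holds throughout an open set iff $\phi$ does,
and likewise for $\phi\lor\neg h$. Thus, in the doubled model,
\begin{equation}\label{eq:exact}
\text{if $\phi$ is exact, then $(\kn\phi)^-\liff\kn\phi$ and
$(\kn\phi)^+\liff(\phi\land\kn\phi)$ are valid.}
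\end{equation}

We now work outward through $\sigma_\DD$. Each of its letters $p$ validates
$\kn p\imp p$, so $\kn p$ is exact by \eqref{eq:exact}. Hence $\beta_J$,
$\nu(\Gamma)$, (A1)--(A3), and all members of the sets $\Phi$ in the demands
are exact.

Let $\phi$ be a member of one of these sets $\Phi$. Its conjuncts have the
forms $\beta_J$, $q_c$, and $\nu(\Gamma)$. The first two are preserved when the
evidence set grows, and the third is always true at the copies of $r$. So
$\kn\phi\imp\phi$ holds at the copies of $r$, which are the only points where
$S_0$ holds. By \eqref{eq:exact}, the formula
$S_0\imp\bigwedge_{\phi\in\Phi}\neg\kn\phi$ is therefore exact.

It follows that each constraint (C0)--(C3) has the form $\neg\kn\chi$ with
$\chi$ exact. By \eqref{eq:exact}, $(\neg\kn\chi)^+=\neg(\kn\chi)^-$ is
equivalent to $\neg\kn\chi$. The constraints occur positively in $\theta$, so
$\theta^+$ is equivalent to $\theta$. Since $Y_2\Vdash\theta$, the formula
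$\fk\theta^+$ holds at $((r,0),Y_2)$, and so does $\sigma_\DD^+$.

Finally, choose $X\in\cC$ with pairwise disjoint nonempty resolvable open sets
$X_y$ $(y\in Y)$. Partition each $X_y$ into two dense subsets, and send them to
$(y,0)$ and $(y,1)$. This is a continuous surjection from $\bigcup_yX_y$ onto
$Y_2$. It is open, because an open set that meets $X_y$ meets both parts. By
Lemma~\ref{lem:lift}, an instance of $\sigma_\DD^+$ is satisfiable on $X$.

Thus $\neg\sigma_\DD^+\in\Law_\fk(\cC)$ iff $\DD$ has no periodic tiling. The
upper bound for $\Law_\fk$ is given by Proposition~\ref{pro:char}.
\end{proof}

\subsection{Decidable cases}

Our proofs use the topology in two ways. Lemma~\ref{lem:extract} assembles new
pieces of evidence by taking unions. Theorem~\ref{thm:any} also uses a
proposition $h$ that no evidence can settle. The next result shows that neither
feature can simply be dropped.

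\begin{theorem}\label{thm:dec}
The laws of $\kn$ over the class of all finite subset spaces are decidable. The
laws of $\fk$ over the class of all discrete spaces are decidable.
\end{theorem}

We use sets of types, much like the tableau clouds of \cite{HK}. The additional
task is to realize them in a finite set without creating unwanted inclusions.

\begin{lemma}\label{lem:cloud}
It is decidable whether a given $\sigma\in\cL_\kn$ is satisfiable in a finite
scenario model. The same holds for finite scenario models whose family of sets
contains all singletons.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of subformulas of $\sigma$. A \emph{type} is a subset
of $\Sigma$ that respects $\neg$ and $\land$. Write $t'\preceq t$ if every
formula of the form $\kn\phi$ in $t'$ is in $t$. A \emph{cloud} is a nonempty
set $C$ of types such that, for $\kn\phi\in\Sigma$, $\phi\in\bigcap C$ implies
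$\kn\phi\in\bigcap C$. A \emph{request} of $C$ is a pair $(t,\phi)$ with
$\kn\phi\in t\in C$ and $\phi\notin\bigcap C$. A cloud $C'$ \emph{serves} this
request if $\phi\in\bigcap C'$, some member of $C'$ is $\preceq t$, and every
member of $C'$ is $\preceq$ some member of $C$. The \emph{grounded} clouds form
the least collection that contains a cloud whenever it contains a cloud serving
each of its requests. This collection is computable. We claim that $\sigma$ has
a finite scenario model iff it belongs to a type in a grounded cloud.

In a finite model, the types realized at the scenarios $(y,V)$, for a fixed
nonempty $V$, form a cloud $C_V$. Each of its requests has a witness
$W\subsetneq V$, and $C_W$ serves the request by (F1). So $C_V$ is grounded, by
induction on $|V|$.

For the converse, a \emph{realization} of $C$ is a finite subset space
$(Z,\cS)$ with $Z\in\cS$, in which every member of $\cS$ has at least two
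points, together with a type $\tau_V(y)$ for each scenario, such that:
\begin{itemize}
\item[(R1)] the image of each $\tau_V$ is a cloud, and the image of $\tau_Z$ is
$C$;
\item[(R2)] if $y\in W\subseteq V$, then $\tau_W(y)\preceq\tau_V(y)$;
\item[(R3)] if $\kn\phi\in\tau_V(y)$, there is $W\in\cS$ with
$y\in W\subseteq V$ and $\phi\in\tau_W(z)$ for all $z\in W$.
\end{itemize}
Make a letter true at $(y,V)$ iff it is in $\tau_V(y)$. By induction the same
equivalence holds for all of $\Sigma$. One direction of the modal step is (R3),
and the other follows from (R1) and (R2). It remains to realize each grounded
cloud $C$, which we do by induction on its construction.

For each request $\rho=(t,\phi)$ of $C$, take a realization
$(Z_\rho,\cS_\rho)$ of a cloud that serves it, with the $Z_\rho$ pairwise
disjoint. For each $z\in Z_\rho$ choose $\pi(z)\in C$ with
$\tau_{Z_\rho}(z)\preceq\pi(z)$, in such a way that $\pi(z_\rho)=t$ for some
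$z_\rho\in Z_\rho$. Identify $\bigcup_\rho Z_\rho$ with $\{1,\dots,m\}$, where
$m=0$ if there are no requests. Let $N=2^{m+1}$ and $Z=C\times\ZZ_N$. For each
$\rho$ and each $k\in\ZZ_N$, embed a copy of $Z_\rho$ in $Z$ by
\[
z\mapsto(\pi(z),\,k+2^z).
\]
The differences $2^z-2^w$, for ordered pairs $z\neq w$, are nonzero and
pairwise distinct modulo $N$. So two different copies share at most one point.

Let $\cS$ consist of $Z$ and the images of all members of the $\cS_\rho$ under
all these embeddings. Give the images their original types, and put
$\tau_Z(t,k)=t$. Every copy is a proper subset of $Z$. Since all the sets have
at least two points, no set from one copy is included in a set from another.
So the types are well defined, and (R1) and (R2) hold by the inductive
hypothesis and the choice of $\pi$. Condition (R3) is inherited inside each
copy. At $((t,k),Z)$ with $\kn\phi\in t$, take $W=Z$ if $\phi\in\bigcap C$.
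Otherwise $\rho=(t,\phi)$ is a request, and we take the copy of $Z_\rho$ that
places $z_\rho$ at $(t,k)$. This proves the claim.

For models with all singletons, call a type $u$ \emph{terminal} if
$\kn\phi\in u\Leftrightarrow\phi\in u$ for all $\kn\phi\in\Sigma$. Repeat the
argument with pairs $(t,u)$ in place of types, where $u$ is terminal and
$u\preceq t$. Membership of formulas refers to $t$, and $(t',u')\preceq(t,u)$
means that $t'\preceq t$ and $u'=u$. In a model with all singletons, attach to
$(y,V)$ its own type and the type of $(y,\{y\})$. This again yields grounded
clouds. In a realization, (R2) ensures that the second component at $(y,V)$ is
a type $u_y$ depending only on $y$. Keep the first components, and add each
singleton $\{y\}$ with the type $u_y$. Conditions (R1)--(R3) still hold,
because $u_y$ is terminal and lies $\preceq$-below every type attached to $y$.
These conditions are all that the induction on formulas requires.
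\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
A substitution and a subset model induce a scenario model on the same space.
Conversely, when $f$ is the identity, the proof of Lemma~\ref{lem:lift} uses no
closure conditions. So the laws over finite subset spaces are the formulas
valid in all finite scenario models. Lemma~\ref{lem:cloud} gives the first
assertion.

For the second, by Proposition~\ref{pro:char} and Lemma~\ref{lem:cloud} it
suffices to show that any $\sigma\in\cL_\fk$ satisfied in a finite scenario
model with all singletons is also satisfied in a finite discrete one. Add all
the missing subsets. For each new set $V$, give the letters at $(y,V)$ their
values at $(y,\{y\})$. We show by simultaneous induction on $\phi\in\cL_\fk$
that
\begin{itemize}
\item[(i)] $\phi$ keeps its truth value at old scenarios; and
\item[(ii)] for new $V$, $\phi$ has the same value at $(y,V)$ as at
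$(y,\{y\})$.
\end{itemize}
Only the case $\fk\phi$ needs attention. For (i), a new witness containing $y$
can be replaced by the old witness $\{y\}$, by (ii) for $\phi$. For (ii), note
that $\fk\phi$ and $\phi$ agree at $(y,\{y\})$. If $\phi$ fails there, it fails
at $(y,V)$, and so does $\fk\phi$. If $\phi$ holds there, it holds at $(y,V)$
and $\{y\}$ is a witness, so $\fk\phi$ holds at $(y,V)$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:con}

The operators $\Box$ and $\kn$ quantify over the same evidence and agree on all
non-epistemic facts. Nevertheless, the laws of the first are $\mathsf{S4}$,
while the laws of the second cannot be effectively listed. Adding $K$ and $B$
to the language of schemes does not help, since an enumeration of the larger
set of laws would enumerate those of $\kn$ alone. Together with
Proposition~\ref{pro:fitch}, this shows that the non-literal reading adopted in
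\cite{BO} is essential to that account. On the literal reading, responsible
belief collapses into knowledge and the valid schemes have no effective
axiomatization.

Theorems~\ref{thm:any} and~\ref{thm:dec} also separate two pictures of inquiry.
If any truth about the world can be handed to the agent as evidence, the laws
of ``true and knowable'' are decidable. If she can only measure a real quantity
with ever greater precision, they are not even recursively enumerable.

Two questions remain. We do not know whether modal depth four is optimal. Also,
our reduction to finite models relies on instances being \emph{formulas} of
$\cL$. One could instead let letters range over arbitrary sets of scenarios in
infinite spaces. The minimal hub of Lemma~\ref{lem:extract} need not exist
there, and we leave open whether the resulting logic of $\kn$ is axiomatizable.

\end{document}
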